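# Degree versus overshoot in the modal stabilization of an underactuated parabolic cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a cascade of $m$ heat equations controlled through the first one, Kitsos and Fridman gave modal gains that are polynomials of degree at most $2m-3$ in the spatial eigenvalue. We determine the cost of lowering the degree to $r$, when the diffusion coefficients repeat periodically along the cascade and the decay rate $\delta$ is large enough for the given plant. The cost is the gain or overshoot of the slow modes, divided by its usual power of $\delta$ and taken up to factors exponential in $m$. If the pattern consists of two values occurring equally often, the logarithm of the least cost is of order $m\log^+\frac{m}{r+1}$, provided $r+1$ is at least the period. For every other non-constant pattern, it is of order $m^{3/2}/\sqrt{r+1}$ when only the comparatively unstable modes are controlled, and $m^2/(r+1)$ when one law must serve any number of modes. Hence, for every non-constant periodic pattern, exponential cost requires a degree proportional to $m$.

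## 1. Introduction

Stabilization of coupled parabolic equations through one state is difficult when the diffusion coefficients differ. Kitsos and Fridman (2022a,b) solved the problem for linear cascades of $m$ equations. Their state transformation is polynomial in the spatial eigenvalue and equalizes the diffusion coefficients, so that one polynomial provides the gains of arbitrarily many modes. Kitsos, Katz, and Fridman (2023) extended the method to three semilinear equations. Each power of the eigenvalue corresponds to two spatial derivatives of the state, so it is natural to ask whether a degree growing with $m$ is needed. These works contain no lower bounds on the degree or the overshoot.

For a single ODE system with one input, decay at a large rate $\delta$ forces an overshoot of order $\delta^{m-1}$, see Izmailov (1987), Sussmann and Kokotović (1991), and Polyak and Smirnov (2016). Such bounds treat each mode separately and cannot detect the degree. Parameter-dependent pole placement is treated in Schönlein and Wirth (2026), and the performance of spatially truncated gains in Motee and Sun (2014). We know of no earlier lower bound linking the degree, the overshoot, and the length of the cascade.

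In this work we give lower and upper bounds with exponents of the same order, for periodic diffusion patterns and large $\delta$. They show that the degree of Kitsos and Fridman can be lowered by at most a constant factor if the cost is to remain exponential in $m$, unless the pattern is constant. It can be lowered to zero at a superexponential cost, which depends on an arithmetic property of the pattern. For the lower bound, we restrict the characteristic polynomial to algebraic curves on which its degree is about $r$ instead of $m$. For the upper bound, we approximate stable polynomials by those that a gain of degree $r$ can assign.

Section 2 states the problem. Section 3 contains the main result, Proposition 1, and its proof. Section 4 illustrates it and Section 5 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, the induced matrix norm, or the cardinality of a set. We write $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The positive constants $c,C$ may change from line to line. They depend only on the pattern in hypothesis (P) below, or only on $\kappa$ where (P) is not assumed. In particular, they do not depend on $m,r,N,\delta$, or $Q$.

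## 2. Problem statement

### 2.1 System and requirements

For $m\ge2$, consider on $(0,L)$ the system

$$
z_t=Dz_{xx}+Qz+B\sum_{j=1}^Nb_j(x)u_j(t),\qquad z_x(t,0)=0,\quad \gamma_1z(t,L)+\gamma_2z_x(t,L)=0. \tag{1}
$$

Here $B=(1,0,\dots,0)^\top$, $b_j\in L^2(0,L)$, and $D=\operatorname{diag}\{d_1,\dots,d_m\}$. After rescaling $x$, we have $1\le d_i\le\kappa$. The matrix $Q$ satisfies $q_{i,j}=0$ for $i>j+1$ and $q_{i+1,i}\neq0$.

We assume $\gamma_1\gamma_2\ge0$ and $(\gamma_1,\gamma_2)\ne0$. The eigenvalues $\lambda_n$ of $-\partial_x^2$, with orthonormal eigenfunctions $\varphi_n$, then satisfy

$$
(n-1)\pi\le L\sqrt{\lambda_n}\le(n-\tfrac12)\pi. \tag{2}
$$

Given a decay rate $\delta>0$, let $N$ be any integer with

$$
-\lambda_{N+1}D+\tfrac12(Q+Q^\top)+\delta I<0. \tag{3}
$$

As in Kitsos and Fridman (2022a), the matrix $\mathcal B=(\langle b_j,\varphi_n\rangle)_{n,j\le N}$ is assumed non-singular, and the control is

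$$
u=\mathcal B^{-1}\operatorname{col}\{K(\lambda_n)z_n\}_{n\le N},\qquad z_n=\int_0^Lz\varphi_n\,dx,
$$

where $K$ is a row of $m$ real polynomials. For $n\le N$ this gives $\dot z_n=A_nz_n$, with

$$
A_n=Q-\lambda_nD+BK(\lambda_n),\qquad M_n:=\sup_{t\ge0}e^{\delta t}|e^{tA_n}|.
$$

By (3), the unforced tail decays at a rate greater than $\delta$. Therefore

$$
\|z(t,\cdot)\|_{L^2}\le Me^{-\delta t}\|z(0,\cdot)\|_{L^2} \tag{4}
$$

holds for some $M$ exactly when all $M_n$ are finite. The least such $M$ is at least $\max_nM_n$, with equality if $b_j=\varphi_j$.

### 2.2 The problem of lowering the degree

We ask how small $M_n$ and $|K(\lambda_n)|$ can be when $\deg K\le r$. Put $\nu_i=d_{m+1-i}$. To compare cascades of different lengths, we use the following hypothesis.

**(P)** The numbers $\nu_1,\dots,\nu_m$ are the first terms of a fixed sequence of least period $\tau$.

Let $\eta_1,\eta_2,\dots$ be the distinct values in a period. Write their relative frequencies as $\alpha_j/\omega$, where $\omega$ is the least common denominator. Thus $\sum_j\alpha_j=\omega$, the $\alpha_j$ have greatest common divisor $1$, and $\omega$ divides $\tau$.

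*Example 1.* The index is $\omega=1$ exactly when the coefficients are identical. No transformation is needed in this case.

*Example 2.* The index is $\omega=2$ exactly when there are two values and they occur equally often, as in the patterns $(4,5)$ and $(4,4,5,5)$.

*Example 3.* All other patterns have $\omega\ge3$. Both $(4,4,5)$ and $(4,5,6)$ have $\omega=3$.

We set

$$
\mu=\max\Big\{1,\frac m{r+1}\Big\},\qquad \Lambda=\frac{\lambda_N}\delta,\qquad \ell=\log^+\Lambda,\qquad M_0=\frac{\delta^{m-1}}{|q_{2,1}\cdots q_{m,m-1}|},
$$

and

$$
\Phi=\begin{cases}1,&\omega=1,\\ 1+\log\mu,&\omega=2,\\ \min\{\mu,\ \sqrt\mu+\ell\},&\omega\ge3.\end{cases} \tag{5}
$$

## 3. Degree and cost of the stabilizing law

### 3.1 Normalized system and main result

Let $\delta\ge|Q|$ and $S=\operatorname{diag}\{S_1,\dots,S_m\}$, where $S_1=1$ and $S_{i+1}=S_iq_{i+1,i}/\delta$. Then $|S|=1$ and $|S^{-1}|=1/|S_m|=M_0$. Define

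$$
\mathcal A(\lambda)=\delta^{-1}S^{-1}\big(Q-\delta\lambda D+BK(\delta\lambda)\big)S=Q_0+E-\lambda D-Ba(\lambda).
$$

Here $Q_0$ has ones on the subdiagonal and zeros elsewhere, $E$ is upper triangular with entries bounded by $|Q|/\delta$, and

$$
a(\lambda)=(a_{m-1}(\lambda),\dots,a_0(\lambda))=-\delta^{-1}K(\delta\lambda)S.
$$

With $a$ and $\mathcal A$ evaluated at $\hat\lambda_n=\lambda_n/\delta$, we have

$$
|a_0|\le\frac{|K(\lambda_n)|}{\delta M_0}\le|a|,\qquad \sup_{t\ge0}e^t|(e^{t\mathcal A})_{1,m}|\le\frac{M_n}{M_0}\le\sup_{t\ge0}e^t|e^{t\mathcal A}|. \tag{6}
$$

Put $s_i=s+\nu_i\lambda$, $\Pi_k=s_1\cdots s_k$, $\Pi_0=1$, and $a_m=1$. Expansion along the first row gives

$$
\det(sI-\mathcal A)=\sum_{k=0}^ma_k\tilde\Pi_k,
$$

where $\tilde\Pi_k$ is the trailing $k\times k$ principal minor of $sI+\lambda D-Q_0-E$. The difference $\tilde\Pi_k-\Pi_k$ has total degree less than $k$, and its coefficients are $O(|E|)$ for fixed $m$. We therefore study

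$$
p(s,\lambda)=\sum_{k=0}^ma_k(\lambda)\Pi_k(s,\lambda). \tag{7}
$$

We will use Newton's interpolation formula

$$
s^k=\sum_{j=0}^k\chi_{k,j}(-\lambda)^j\Pi_{k-j},\qquad 0\le\chi_{k,j}\le\binom kj\kappa^j, \tag{8}
$$

where $\chi_{k,j}$ is the complete symmetric polynomial of degree $j$ in $\nu_1,\dots,\nu_{k-j+1}$.

Consider a real polynomial $p=\sum_{k=0}^mp_k$, with $p_k$ homogeneous of degree $k$ in $(s,\lambda)$. Call it *$r$-admissible* if $p_m(1,0)=1$ and $\Pi_{k-r}$ divides $p_k$ for all $k>r$.

**Lemma 1.** *Let $p$ be $r$-admissible, with coefficients bounded by $H\ge1$, and suppose that*

$$
|p(s,\lambda)|\ge e^{-Cm}(1+|s|+\lambda)^m\qquad(\operatorname{Re}s\ge-1,\ 0\le\lambda\le\Lambda). \tag{9}
$$

*If $\delta$ exceeds a threshold depending on $Q,D,H$, then some $K$ of degree at most $r$ satisfies*

$$
\max\{M_n,|K(\lambda_n)|/\delta\}\le M_0He^{Cm}(1+\hat\lambda_n)^r\qquad(n\le N).
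$$

*Proof:* The polynomials $\lambda^j\Pi_{k-j}$, $0\le j\le k$, form a basis of the forms of degree $k$. Those with $j\le r$ span the multiples of $\Pi_{k-r}$. Hence $p$ has the form (7), with $a_m=1$ and $\deg a_k\le\min\{r,m-k\}$. This defines $K$. By (8), the coefficients of the $a_k$ are at most $He^{Cm}$.

The polynomial $\det(sI-\mathcal A)-p$ has total degree less than $m$ and coefficients $O(H/\delta)$. So the determinant also satisfies (9) for large $\delta$. Bounding each cofactor by the product of its absolute row sums gives

$$
|(sI-\mathcal A)^{-1}|\le\frac{He^{Cm}(1+\lambda)^r}{1+|s|}\qquad(\operatorname{Re}s\ge-1).
$$

The Kreiss matrix theorem (Trefethen and Embree (2005), Section 18) states that a Hurwitz $m\times m$ matrix $A$ satisfies

$$
\sup_{t\ge0}|e^{tA}|\le em\sup_{\operatorname{Re}s>0}\operatorname{Re}s\,|(sI-A)^{-1}|.
$$

Apply it to $\mathcal A+I$ and use (6). ∎

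**Proposition 1.** *Consider system (1) under (P), and let $0\le r\le2m$. There is a $\delta_0$, depending on $Q$, $L$, and the pattern, such that the following holds for all $\delta\ge\delta_0$ and all $N$ satisfying (3).*

*(i) Let $\deg K\le r$, and let $A_1,\dots,A_N$ have their spectra in $\operatorname{Re}s\le-\delta$. Then some $n\le N$ with $\lambda_n\le\delta$ satisfies*

$$
\min\{M_n,\ |K(\lambda_n)|/\delta\}\ge M_0\,e^{cm\Phi-Cm}.
$$

*(ii) If $\omega=2$, assume also that $r\ge\tau-1$. Then some $K$ with $\deg K\le r$ satisfies, for all $n\le N$,*

$$
\max\{M_n,\ |K(\lambda_n)|/\delta\}\le M_0\,e^{Cm\Phi}(1+\lambda_n/\delta)^r.
$$

*Moreover, for arbitrary $D$, without (P) or the extra condition on $r$, the bound in (ii) holds for large $\delta$ with $\Phi=\min\{\mu,\sqrt\mu+\ell\}$.*

The last factor in (ii) is at most $e^{Cm}$ on the modes that appear in (i). It is at most $e^{Cm}$ on all controlled modes if $r=0$ or $\ell\le\mu$. The latter covers the least $N$ allowed by (3), for which $\Lambda\le2$. In these cases, if $b_j=\varphi_j$ and (ii) applies, the best constant in (4) obeys

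$$
cm\Phi-Cm\le\log(M/M_0)\le Cm\Phi. \tag{10}
$$

The lower bound holds for all shape functions. For $\omega\ge2$, it shows that $M\le M_0e^{O(m)}$ forces $\mu=O(1)$, so the degree must be proportional to $m$.

### 3.2 Proof of Proposition 1(i)

Write $P_n(s)=\det(sI-\mathcal A(\hat\lambda_n))$. For $n\le N$, its zeros lie in $\operatorname{Re}s\le-1$. Comparing factors gives

$$
|P_n(s')|\le(1+2|s-s'|)^m|P_n(s)|\qquad(\operatorname{Re}s\ge-\tfrac12,\ s'\in\mathbb C). \tag{11}
$$

**Step 1: reduction to a growth estimate.** Suppose that $\operatorname{Re}s\ge-\frac12$ and $|s|+\hat\lambda_n\le e^{m+3}$. All points used below satisfy these conditions.

By (11), the coefficients of $P_n$ are at most $C_*|P_n(s)|$, where $C_*$ depends only on $m$ and $\kappa$. The same holds for the numbers $a_k(\hat\lambda_n)$, because the $\tilde\Pi_k$ are monic in $s$ with bounded coefficients. The determinant and the cofactors of $sI-\mathcal A$ are affine in $a$. Hence, for large $\delta$ and uniformly in $K$,

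$$
\frac12\le\Big|\frac{p(s,\hat\lambda_n)}{P_n(s)}\Big|\le2,\qquad \big|\big((sI-\mathcal A)^{-1}\big)_{1,m}\big|=\frac{|a_0s_2\cdots s_{m-1}|}{|P_n(s)|}+O(|E|). \tag{12}
$$

Let $0\le X\le m$. Suppose we find $n\le N$ with $\kappa\hat\lambda_n\le\frac12$, and points $s,s'$ such that

$$
|s'|\le\tfrac12,\qquad \tfrac15e^X\le\operatorname{Re}s\le|s|\le2e^X,\qquad |P_n(s)|\le e^{mX/4+Cm}|P_n(s')|. \tag{13}
$$

Since $a_0=p(-\nu_1\hat\lambda_n,\hat\lambda_n)$, (11) and (12) give $|P_n(s')|\le2\cdot3^m|a_0|$. Also $|P_n(s)|\ge(e^X/5)^m$. Therefore $|a_0|\ge e^{3mX/4-Cm}$.

For large $\delta$, the resolvent entry in (12) is at least $e^{(m-2)X-mX/4-Cm}$. By the Laplace transform and (6), it is at most $M_n/(M_0(1+\operatorname{Re}s))$. As $m-1\ge m/2$, we obtain

$$
\min\{M_n,|K(\lambda_n)|/\delta\}\ge M_0e^{mX/4-Cm}.
$$

It thus suffices to prove (13) with $X\ge c\Phi-C$. By (11), it holds for $X=0$ with $n=1$, $s=1$, $s'=0$. This settles $\omega=1$, and lets us assume that $\Phi$ exceeds any fixed constant.

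**Step 2: restriction to a curve.** Define

$$
g(s,\lambda)=\prod_j(s+\eta_j\lambda)^{\alpha_j},\qquad \Gamma=\{g=1\}\subset\mathbb C^2,\qquad \mathcal K=\Gamma\cap\{|\lambda|\le1\}.
$$

By (P), $\Pi_\tau=g^{\tau/\omega}$. Hence $\Pi_k(e^\zeta\xi)=e^{k\zeta}\Pi_{k\bmod\tau}(\xi)$ for $\xi\in\Gamma$ and $\zeta\in\mathbb C$. By (7), the function $\xi\mapsto p(e^\zeta\xi)$ therefore agrees on $\Gamma$ with a polynomial of degree less than

$$
R:=r+\tau.
$$

Note that $R\mu\le3\tau m$.

Near $(1,0)$, the curve is a graph $(\phi(y),y)$, with $\phi(0)=1$ and $\phi$ real for real $y$. Fix $\epsilon\le1/(4\kappa)$ such that, on $|y|\le4\epsilon$, $\phi$ is holomorphic, $|\phi-1|\le\frac1{10}$, and $|\phi-y\phi'|\le2$. The next lemma combines the classical Bernstein–Walsh and Cartan arguments.

**Lemma 2.** *Let $f$ be a polynomial of degree less than $R$ with $\max_{\mathcal K}|f|=1$. There are at most $CR$ points $y_j^*$ such that*

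$$
-\log|f(\phi(y),y)|\le CR+\sum_j\log^+\frac1{|y-y_j^*|}\qquad(|y|\le\epsilon).
$$

*Proof:* The curve $\Gamma$ is smooth by Euler's identity. Off its finitely many points with $\lambda=0$, the map $w=s/\lambda$ makes it an $\omega$-sheeted covering of $\mathbb C\setminus\{-\eta_j\}$, with $\lambda=\prod_j(w+\eta_j)^{-\alpha_j/\omega}$. A loop around $-\eta_j$ multiplies $\lambda$ by $e^{-2\pi i\alpha_j/\omega}$. These factors generate all $\omega$-th roots of unity, so $\Gamma$ is connected.

On $\Gamma$ we have $|s|\le1+\kappa|\lambda|$, so $f/\lambda^R$ tends to zero at infinity. The maximum principle gives $|f|\le\max\{1,|\lambda|\}^R$ on $\Gamma$. Apply the two-constants theorem on a fixed connected, relatively compact neighbourhood of $\mathcal K$. It yields

$$
\max_{|y|\le\epsilon}|f(\phi(y),y)|\ge e^{-CR}.
$$

Since $|f(\phi(y),y)|\le1$ for $|y|\le4\epsilon$, Jensen's formula allows at most $CR$ zeros $y_j^*$ in $|y|<2\epsilon$. Divide by their Blaschke product for this disc. The quotient has no zeros there and is bounded by $1$. By Harnack's inequality, its modulus is at least $e^{-CR}$ on $|y|\le\epsilon$. On that set, each Blaschke factor has modulus at least $|y-y_j^*|/(3\epsilon)\ge|y-y_j^*|$. ∎

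**Step 3: averaging over the modes.** Define

$$
V(\zeta)=\log\max_{\xi\in\mathcal K}|p(e^\zeta\xi)|.
$$

This function is subharmonic. It has period $2\pi i/\omega$, because $\mathcal K$ is invariant under multiplication by $e^{2\pi i/\omega}$.

For real $x\in[-5,m+1]$, put

$$
\mathcal R_x=\{|\operatorname{Re}\zeta-x|\le1,\ |\operatorname{Im}\zeta|\le\tfrac{2\pi}5\},\qquad t_x=\min\{\Lambda,\epsilon e^{x-1}\},\qquad I_x=\{n:t_x/4\le\hat\lambda_n\le t_x\}.
$$

For large $\delta$, (2) and (3) give $\Lambda\ge1/(2\kappa)$ and $|I_x|\ge m$. They also show that the $\hat\lambda_n$, $n\in I_x$, are at least $t_x/(12|I_x|)$ apart.

Whenever $|\hat\lambda_ne^{-\zeta}|\le\epsilon$, let

$$
Z_n(\zeta)=e^\zeta\phi(\hat\lambda_ne^{-\zeta}),\qquad h_n=\log|P_n(Z_n)/2|,\qquad U_n=V-h_n.
$$

Since $(Z_n,\hat\lambda_n)\in e^\zeta\mathcal K$, we have $U_n\ge0$ wherever (12) applies. For $|\operatorname{Im}\zeta|\le2\pi/5$, we have $\operatorname{Re}Z_n\ge|e^\zeta|/5$. So, for $n\in I_x$, the function $h_n$ is harmonic on $\mathcal R_x$, and

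$$
|\nabla h_n|\le\frac{m|Z_n'|}{1+\operatorname{Re}Z_n}\le m\min\{10,2|e^\zeta|\}. \tag{14}
$$

Fix $\zeta\in\mathcal R_x$. The points $y_n=\hat\lambda_ne^{-\zeta}$, $n\in I_x$, are collinear and at least $ce^{-(x-\ell)_+}/|I_x|$ apart. The $k$-th nearest of them to any point $y^*$ is therefore at distance at least $c(k-1)e^{-(x-\ell)_+}/|I_x|$. Treating the nearest one separately, we get

$$
\frac1{|I_x|}\sum_{n\in I_x}\min\Big\{m,\log^+\frac1{|y_n-y^*|}\Big\}\le\frac m{|I_x|}+C+(x-\ell)_+.
$$

Lemma 2 and (12) now give

$$
\frac1{|I_x|}\sum_{n\in I_x}\min\{m,U_n(\zeta)\}\le\Psi(x):=C_1R\big(1+(x-\ell)_+\big), \tag{15}
$$

where $C_1$ depends only on the pattern. For $x=-5$, this also holds on the whole line $\operatorname{Re}\zeta=-5$, because $|Z_n|\le\frac12$ there.

**Step 4: the case $\omega=2$.** We may assume $\Psi(-5)<m$, since otherwise $\mu$ is bounded. By (15) and the periodicity of $V$, some $n\in I_{-5}$ satisfies

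$$
h_n(-5+i\pi)\ge V(-5)-CR\ge h_n(-5)-CR.
$$

The points $Z_n(-5+i\pi)<0<Z_n(-5)$ lie in $[-\frac12,\frac12]$ and are at least $e^{-5}$ apart. Let $\rho_1,\dots,\rho_m$ be the zeros of $P_n$. On this interval,

$$
\frac d{ds}\log|P_n(s)|\ge\frac29\sum_j\frac{|\operatorname{Re}\rho_j|}{|\rho_j|^2}.
$$

The last sum is therefore at most $CR$. At $s=\sqrt\mu$, using $|\operatorname{Re}\rho_j|\ge1$, we find

$$
\Big|\frac{P_n(s)}{P_n(0)}\Big|^2=\prod_j\Big(1+\frac{2s|\operatorname{Re}\rho_j|+s^2}{|\rho_j|^2}\Big)\le e^{CR\mu}\le e^{Cm}.
$$

This is (13) with $X=\frac12\log\mu$.

**Step 5: the case $\omega\ge3$.** Now $\mathcal R_x$ is taller than a period of $V$, which lets us bound the whole Riesz mass of $V$ at each scale.

Take $X=c_1\Phi$, with a small $c_1\in(0,1)$ to be fixed. We may assume $X\ge1$. Summing over the integers $x\in[-5,X+1]$ gives

$$
\sum_x\Psi(x)\le CR\big(X+(X-\ell)_+^2\big)\le Cc_1R\mu\le Cc_1m. \tag{16}
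$$

For small $c_1$, each of these $\Psi(x)$ is less than $m$. By (15), at every point of $\mathcal R_x$ some $U_n$ is at most $\Psi(x)$. Together with $h_n\le V$ and (14), this gives

$$
|V(\zeta)-V(\zeta')|\le\Psi(x)+m\min\{10,2e^{x+1}\}|\zeta-\zeta'|\qquad(\zeta,\zeta'\in\mathcal R_x). \tag{17}
$$

Integrate (15) and choose $n$ for which the mean of $\min\{m,U_n\}$ over $\mathcal R_x$ is at most $\Psi(x)$. Then $U_n<m$ somewhere. By (14) and (17), $U_n\le Cm$ throughout $\mathcal R_x$. Hence $U_n\le C\min\{m,U_n\}$, and

$$
\int_{\mathcal R_x}U_n\le C\Psi(x).
$$

Let $\psi\ge0$ be a translate of a fixed smooth function, supported inside $\mathcal R_x$ and equal to $1$ for $|\operatorname{Re}\zeta-x|\le\frac12$, $|\operatorname{Im}\zeta|\le\frac\pi3$. Since $h_n$ is harmonic,

$$
\int\psi\,\Delta V=\int U_n\Delta\psi\le C\Psi(x).
$$

Let $\bar V(x)$ be the mean of $V(x+i\vartheta)$ over $|\vartheta|\le\pi/\omega$. It is convex, and $\bar V''$ is the corresponding mean of the measure $\Delta V\ge0$. Because $\pi/\omega\le\pi/3$, the slope of $\bar V$ increases by at most $C\Psi(x)$ on $[x-\frac12,x+\frac12]$.

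By (17), the right slope at $-5$ is at most $\bar V(-4)-\bar V(-5)\le\Psi(-5)+m/8$. By (16), we can fix $c_1$ so that the slope is at most $m/4$ on $[-5,X]$. Thus, for some $|\vartheta|\le\pi/3$,

$$
V(X+i\vartheta)\le V(-5+i\vartheta)+m(X+5)/4.
$$

Choose $n\in I_{-5}$ with $U_n(-5+i\vartheta)<m$. Then

$$
h_n(X+i\vartheta)\le V(X+i\vartheta)\le h_n(-5+i\vartheta)+mX/4+Cm.
$$

This is (13) with $s=Z_n(X+i\vartheta)$ and $s'=Z_n(-5+i\vartheta)$. ∎

### 3.3 Proof of Proposition 1(ii)

We construct polynomials satisfying Lemma 1 with $\log H\le Cm\Phi$. Since $\Phi\le m$, the threshold for $\delta$ is then independent of $N$. The first two constructions do not use (P), and we select the one with the smaller bound.

For $\theta>0$ and $\operatorname{Re}w\ge-\theta/2$, we have

$$
\frac{|w|+\theta}{|w+\theta|}\le\exp\Big(4\min\Big\{\frac{|w|}\theta,\frac\theta{|w|}\Big\}\Big). \tag{18}
$$

Indeed, the numerator exceeds the denominator by at most $2\min\{|w|,\theta\}$, and the denominator is at least $\frac12\max\{|w|,\theta\}$.

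**Construction A: $\log H\le Cm\mu$, valid for all $\lambda\ge0$.** Let $\mathcal C$ be the circle with diameter $[-\kappa-\frac12,-\frac12]$. Choose $\gamma\in(0,1)$ with $|t+\nu|\le\gamma^2|t-\nu|$ for $t\in\mathcal C$ and $\nu\in[1,\kappa]$. Put

$$
\Omega=\{\operatorname{Re}w\ge-\epsilon_0\}\cup\{|w|\ge1/\epsilon_0\}.
$$

Choose $\epsilon_0>0$ so small that $\Omega$ has distance at least $\frac14$ from the disc bounded by $\mathcal C$, and $|w-\nu|\le|w+\nu|/\gamma$ for $w\in\Omega$, $\nu\in[1,\kappa]$.

With a large constant $\beta$, set

$$
v=\frac{r+1}\beta,\qquad \theta_i=4\epsilon_0^{-2}e^{i/v},\qquad F=\prod_{i=1}^m(s_i+\theta_i),\qquad f_k=\theta_{k+1}\cdots\theta_m.
$$

The homogeneous parts of $F$ are $F_k=\sum_{|I|=k}\prod_{i\in I}s_i\prod_{i\notin I}\theta_i$. Put $\psi_k(w)=F_k(w,1)/(f_k\Pi_k(w,1))$.

Each $I$ arises from $\{1,\dots,k\}$ by removing and adding equally many indices. On $\mathcal C$, each changed index $i$ contributes a factor at most $Ce^{-|i-k-1/2|/v}$ to the corresponding term of $\psi_k$. Hence, on $\mathcal C$,

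$$
|\psi_k-1|\le\prod_{j\ge1}\big(1+Ce^{-(j-1/2)/v}\big)^2-1\le e^{Cv}-1.
$$

We now use rational interpolation with prescribed poles (Walsh (1935)). For $k>r$ and $w$ outside $\mathcal C$, let

$$
W_k(w)=\prod_{i=k-r+1}^k\frac{w-\nu_i}{w+\nu_i},\qquad \varepsilon_k(w)=\frac{W_k(w)}{2\pi i}\oint_{\mathcal C}\frac{\psi_k(t)-1}{W_k(t)}\,\frac{dt}{w-t}.
$$

Thus $\varepsilon_k/W_k$ is the sum of the principal parts of $(\psi_k-1)/W_k$ inside $\mathcal C$. The real rational function

$$
(\psi_k-\varepsilon_k)\prod_{i=k-r+1}^k(w+\nu_i)
$$

therefore has no finite poles. It is $O(|w|^r)$ at infinity, so it is a polynomial of degree at most $r$. Since also $\varepsilon_k(\infty)=0$,

$$
p=F-\sum_{k>r}f_k\Pi_k\,\varepsilon_k(s/\lambda)
$$

is an $r$-admissible polynomial.

On $\Omega$, we have $|\varepsilon_k|\le C\gamma^r(e^{Cv}-1)$. Let $\lambda>0$, $s/\lambda\in\Omega$, and $\operatorname{Re}s\ge-\epsilon_0^{-2}$. All $|s_i|$ are then comparable to $|s|+\lambda$, so (18) gives

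$$
\sum_kf_k|\Pi_k|\le\prod_i(|s_i|+\theta_i)\le e^{C(v+1)}|F|.
$$

For $\beta$ large, uniformly in $r\ge0$, it follows that

$$
|p/F-1|\le C\beta^{-1}(r+1)\gamma^re^{C(r+1)/\beta}\le\tfrac12. \tag{19}
$$

If $\operatorname{Re}s\ge-1$ and $s/\lambda\notin\Omega$, then $\lambda<1/\epsilon_0$ and $|s|<\epsilon_0^{-2}$. For this $\lambda$, (19) holds on the circle $|s|=\epsilon_0^{-2}$, and $F$ has no zeros inside it. The maximum principle extends (19) to the interior. The case $\lambda=0$ follows by continuity.

Since $|s_i+\theta_i|\ge c(1+|s|+\lambda)$ for $\operatorname{Re}s\ge-1$, we obtain (9). Cauchy's estimates for $p_k(w,1)$ on $|w|=1/\epsilon_0$ give $H\le(C\theta_m)^m\le e^{Cm\mu}$.

**Construction B: $\log H\le Cm(\sqrt\mu+\ell)$.** We use root-exponentially spaced poles, a spacing familiar from rational approximation (see Trefethen, Nakatsukasa, and Weideman (2021)). With a large constant $\beta$, let

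$$
\Lambda'=\kappa e^\ell,\qquad \theta_i=\exp\Big(\beta+\beta\sqrt{\tfrac i{r+1}}\Big),\qquad F(s)=\prod_{i=1}^m(s+\Lambda'\theta_i).
$$

Expand each power of $s$ in $F$ by (8) and discard the terms with $j>r$. The result $p$ is $r$-admissible, with $H\le(C\Lambda'\theta_m)^m$.

Let $\operatorname{Re}s\ge-1$, $0\le\lambda\le\Lambda$, and $T=\max\{e^\beta,|s|/\Lambda'\}$. The coefficients of $F$ are positive, and $|\Pi_k|\le(|s|+\Lambda')^k$. Multiplying the bound for each discarded term by $T^{(j-r-1)/2}\ge1$ and summing gives

$$
|p-F|\le T^{-(r+1)/2}F\big(|s|+2\sqrt T\Lambda'\big).
$$

Moreover,

$$
\log\frac{F(|s|+2\sqrt T\Lambda')}{F(|s|)}\le\sum_i\frac{2\sqrt T}{\max\{T,\theta_i\}}\le2\sum_i\theta_i^{-1/2}\le16(r+1).
$$

For $x\ge0$, at most $1+(r+1)(2x+1)/\beta^2$ of the numbers $\log\theta_i$ lie in $[x,x+1)$. So (18) yields

$$
\log\frac{F(|s|)}{|F(s)|}\le4\sum_i\min\Big\{\frac T{\theta_i},\frac{\theta_i}T\Big\}\le C+C(r+1)\beta^{-2}\log T.
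$$

Combining these estimates and using $\log T\ge\beta$, we get for large $\beta$

$$
\log|p/F-1|\le(r+1)\big(C+(C\beta^{-2}-\tfrac12)\log T\big)\le-1.
$$

As $\Lambda'\theta_i\ge\Lambda+3$, this implies (9).

**Construction C: $\omega\le2$.** For $\omega=1$, take $p=(s+\nu_1\lambda+3)^m$.

For $\omega=2$, put $w_j=s+\eta_j\lambda$ and $G^2=w_1w_2$. This is the classical substitution for uniformly lossy LC ladders. Let $\theta=\beta\tau\mu$, with a large constant $\beta\ge4$, and define

$$
\begin{aligned}
F(s)&=\sum_{k=0}^m\binom mk\theta^{m-k}w_1^{\lceil k/2\rceil}w_2^{\lfloor k/2\rfloor}\\
&=\tfrac12\Big(1+\frac{w_1}G\Big)(\theta+G)^m+\tfrac12\Big(1-\frac{w_1}G\Big)(\theta-G)^m.
\end{aligned} \tag{20}
$$

With $r'=r-\tau+1\ge0$, let

$$
p=\sum_{j=0}^{r'}\frac{2^j}{j!}\,\partial_s^jF,
$$

a Taylor polynomial of $F(s+2)$.

The polynomial $p$ is a combination of monomials $w_1^iw_2^j$ with $|i-j|\le r'+1$. Such a monomial is divisible by $\Pi_{k'}$, where $k'$ is the largest multiple of $\tau$ not exceeding $2\min\{i,j\}$. Since $\tau$ is even,

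$$
k'\ge2\min\{i,j\}-\tau+2\ge i+j-r.
$$

So $p$ is $r$-admissible. Its coefficients in $w_1,w_2$ are non-negative with sum at most $(\theta+3)^m$, whence $H\le(C\mu)^m$.

Fix $\operatorname{Re}s\ge-1$ and $\lambda\ge0$. Let $G_*$ be the value of $G$ at $s+2$ with $\operatorname{Re}G_*>0$. At that point, $w_1/G_*=\sqrt{w_1/w_2}$ lies in a fixed compact subset of the open right half-plane. Also $|\theta-G_*|\le|\theta+G_*|$. Thus (20) gives

$$
|F(s+2)|\ge c|\theta+G_*|^m\ge e^{-Cm}(1+|s|+\lambda)^m. \tag{21}
$$

For $|y|=\beta$, we claim that

$$
|F(s+y)|\le C(|\theta+G_*|+C\beta)^m,
$$

with $C$ independent of $\beta$. If $|s+2|+\lambda\le6\beta$, this follows from the sum in (20). Otherwise, passing from $s+2$ to $s+y$ changes each $w_j$ by a relative amount at most $3\beta/(|s+2|+\lambda)\le\frac12$. Then $|G-G_*|\le C\beta$ and $|w_1/G|\le C$, and the claim follows from the closed form.

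Since $m/\theta\le(r'+1)/\beta$, the claim and (21) give $|F(s+y)|\le Ce^{C(r'+1)}|F(s+2)|$. By Cauchy's estimates, for large $\beta$,

$$
|p-F(s+2)|\le C(2e^C/\beta)^{r'+1}|F(s+2)|\le\tfrac12|F(s+2)|.
$$

With (21), this proves (9) for all $\lambda\ge0$. ∎

**Remark 1.** For the pure cascade $Q=Q_0$, we have $E=0$, and the proof works with $\delta_0=C\max\{1,m^2/L^2\}$. Part (i) also persists under a sufficiently small perturbation of $D$, of size depending on $m$. Indeed, Section 3.2 uses only $\hat\lambda_n\le e^{m+3}$, so the perturbation can be included in $E$. The lower bounds therefore also hold for some systems with pairwise distinct diffusion coefficients.

## 4. Illustration

Kitsos and Fridman (2022a) simulate a system with $D=\operatorname{diag}\{4,5,6\}$. Repeat this pattern along a long cascade, and take $b_j=\varphi_j$ and $\delta\ge\delta_0$. The table gives the order, as $m\to\infty$, of the least value of $\log(M/M_0)$ according to (10), together with two neighbouring patterns.

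| Pattern | Controlled modes | Degree | Order |
|---|---|---|---|
| $(4,5,6)$ or $(4,4,5)$ | least $N$ | $m$ | at most $m$ |
| $(4,5,6)$ or $(4,4,5)$ | least $N$ | $\lfloor\sqrt m\rfloor$ | $m^{5/4}$ |
| $(4,5,6)$ or $(4,4,5)$ | least $N$ | fixed $r\ge0$ | $m^{3/2}$ |
| $(4,5,6)$ or $(4,4,5)$ | $\lambda_N\ge\delta e^m$ | $0$ | $m^2$ |
| $(4,5)$ | least $N$ | fixed $r\ge1$ | $m\log m$ |

Construction A is independent of $N$. Hence the fourth row also describes the best pointwise feedback, with closed loop $z_t=Dz_{xx}+(Q+BK)z$.

Kitsos and Fridman measure the complexity of the problem by the index $\sigma=\min\{i:d_i=\dots=d_m\}$. It is at least $m-1$ in every row of the table. At fixed degree, it is the index $\omega$ that separates $(4,5)$ from $(4,4,5)$.

## 5. Conclusion

For non-constant periodic diffusion patterns and large decay rates, polynomial modal gains need a degree proportional to $m$ to keep the normalized gain and overshoot exponential in $m$. In this sense, the degree used by Kitsos and Fridman has the optimal order. For smaller degrees, Proposition 1 gives the order of the exponent, except when $\omega=2$ and $r<\tau-1$, where our bounds do not match. The sharp constants and lower bounds for general non-periodic coefficients remain open. Dynamic controllers and gains that couple different modes are outside the class considered here.
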